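# Breakdown Frontiers for the Instrumental Variable Quantile Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instrumental variable quantile model rests on two assumptions: the instrument is independent of each potential outcome, and treatment leaves ranks unchanged. We derive sharp bounds when both fail, for a binary treatment, a finitely supported instrument, and a bounded outcome. Let the instrument shift each potential outcome cdf by at most $c$, and let treatment carry at most a share $t$ of units across any given rank. With no condition on the first stage or on the outcome distribution, the model is either refuted or contains a single worst case, which attains the lower bounds on the average effect and on all quantile effects together. For a continuous outcome and a binary instrument satisfying the testable implications of the LATE model, we find this worst case in closed form. It then remains attainable when $t$ bounds the share of units whose rank changes at all. In that setting the breakdown frontier for the sign of a distributional effect is piecewise linear, and the rank assumption adds nothing to the bounds once $t$ reaches twice the first stage. Finally, we give tuning-free confidence sets, valid in finite samples, for the relaxations under which $\mathrm{ATE}\ge\mu$. For $\mu$ above the no-assumptions bound they are accurate to order $N^{-1/2}$, however weak the instrument.

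## 1 Introduction

An instrument is directly informative only about the units whose treatment it changes. The quantile model of Chernozhukov and Hansen (2005) extends this information to the whole population by assuming that treatment does not systematically alter ranks. How many units can violate that assumption before the conclusions fail, and how does the answer change if the instrument is also imperfect?

Masten and Poirier (2020), henceforth MP, introduced the *breakdown frontier* to answer questions of this kind. It separates the relaxations under which a conclusion survives, called the *robust region*, from the rest. MP relax random assignment and rank invariance when the treatment itself is the assigned variable. There rank invariance is not needed for average or quantile effects. They leave other models to future work.

With an instrument, rank invariance is what identifies those effects, and MP's method does not carry over. They first bound the marginal distributions and then optimize over the copula. Here the restriction on the copula is what constrains the marginals. The constraint is nonlinear in the unknown cdfs, and bounds found at separate quantiles need not fit together into distributions. Sharp results exist under exact rank assumptions (Vuong and Xu 2017) and under none (Kitagawa 2021). We obtain them over the whole range in between, while also relaxing the validity of the instrument.

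### Sharp bounds and frontiers

Theorem 1 covers any finitely supported instrument and any bounded outcome, whether discrete, continuous or mixed. Suppose the instrument shifts each potential outcome cdf by at most $c$, and at most a share $t$ of units cross any given rank. A monotone iteration then either refutes the model or converges to one population that minimizes the average effect and every quantile effect at once.

Theorem 2 gives this population in closed form for a continuous outcome and a binary instrument satisfying the testable implications of the LATE model. It also shows that the same population can be realized with only a share $t$ of units changing rank at all. In this setting, the conclusion that treatment raises the probability of exceeding $y$ is robust exactly when
$$
c+\min\{t/2,\ \mathbb P(Y\le y,X=1\mid Z=0)\}+\min\{t/2,\ \mathbb P(Y>y,X=0\mid Z=1)\}<\mathrm{ITT}(y),\tag{1}
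$$
where $\mathrm{ITT}(y)=\mathbb P(Y>y\mid Z=1)-\mathbb P(Y>y\mid Z=0)$. With substantial noncompliance this is $c+t<\mathrm{ITT}(y)$. The two violations then trade one for one, and the budget for both is the reduced form effect.

The same setting gives a ceiling. Once $t$ is twice the first stage, the rank assumption does not tighten the bounds at all. With a first stage of five percentage points, knowing that 90% of units keep their exact rank gives the same bounds as knowing nothing about ranks.

Like MP, we impose independence on each potential outcome separately. Proposition 1 treats a jointly randomized instrument. Proposition 2 treats MP's own two relaxations, for small $(c,t)$ and under a density condition.

### Inference

When weak instruments are allowed, the bounds cannot be estimated uniformly consistently. Theorem 3 shows that the frontier for $\mathrm{ATE}\ge\mu$ can nevertheless be located to within order $N^{-1/2}$, provided $\mu$ exceeds the no-assumptions bound. The reason is that sampling error acts as one more relaxation, measured in the same units as $c$ and $t$.

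Appendix A discusses related work. Appendix B contains the proofs.

## 2 Model and identification

### Setup

Let $X\in\{0,1\}$ be a treatment, $Y_1$ and $Y_0$ potential outcomes, and $Z$ an instrument. We observe the law $P$ of $(Y,X,Z)$, where $Y=Y_X$. Covariates can be conditioned on and are omitted.

**Assumption A1.** $Z$ takes $J$ values, $2\le J<\infty$, with probabilities $\pi_z>0$. The potential outcomes lie in a known bounded interval, normalized to $[0,1]$.

Write $F_{x|z}$ and $Q_{x|z}$ for the cdf and quantile function of $Y_x$ given $Z=z$. Write $F_x$ and $Q_x$ for their unconditional versions. Then $\mathrm{ATE}=\int_0^1(F_0-F_1)\,dy$ and $\mathrm{QTE}(\tau)=Q_1(\tau)-Q_0(\tau)$.

A *structure* consists of cdfs $F_{x|z}$ and a law of $(U_1,U_0,X,Z)$ which generate $P$ through
$$
Y_x=Q_{x|Z}(U_x),\qquad U_x\mid Z\sim\mathrm{Unif}(0,1).
$$
The variable $U_x$ is the unit's rank under treatment $x$, with ties broken if $Y_x$ has atoms. This representation is unrestrictive. A model is a set of structures, and it is *refuted* if it is empty.

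The data reveal $p_z=\mathbb P(X=1\mid Z=z)$ and
$$
G_z(y)=\mathbb P(Y\le y,X=1\mid Z=z),\qquad H_z(y)=\mathbb P(Y\le y,X=0\mid Z=z).
$$
Let $R_z(y_1,y_0)=G_z(y_1)+H_z(y_0)$.

### Identifying assumptions

The baseline assumptions are that $F_{x|z}$ does not depend on $z$ and that $U_1=U_0$. For a continuous outcome they give the Chernozhukov–Hansen equations $R_z(Q_1(\tau),Q_0(\tau))=\tau$. We relax them in two ways, each indexed by $c,t\ge0$.

**Definition 1.** A structure is in the *share model* if, for all $x,z,z'$, the laws $F_{x|z}$ and $F_{x|z'}$ are within total variation distance $c$, and $\mathbb P(U_1\ne U_0\mid Z=z)\le t$.

**Definition 2.** A structure is in the *threshold model* if, for all $x,z,z'$ and $u$,
$$
\sup_y|F_{x|z}(y)-F_{x|z'}(y)|\le c,\qquad \mathbb P\big(\min\{U_1,U_0\}\le u<\max\{U_1,U_0\}\mid Z=z\big)\le t .
$$

We call the last probability the *crossing probability* at $u$. Both models give the baseline at $(0,0)$ and impose nothing at $(1,1)$. The share model is contained in the threshold model, which also lets every unit move a little.

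MP's $(1-t)$-percent rank invariance requires the copula of $(U_1,U_0)$ to be $(1-t)\min\{u_1,u_0\}+tC(u_1,u_0)$ for some copula $C$. Imposed given $Z$, it implies the rank condition in definition 1.

Let $E_{x|z}(u)=\mathbb P(U_x\le u,X=1\mid Z=z)$. Rank similarity, the weaker assumption of Chernozhukov and Hansen, implies $E_{1|z}=E_{0|z}$. Its approximate version is
$$
\sup_u|E_{1|z}(u)-E_{0|z}(u)|\le t/2\quad\text{for all }z.\tag{2}
$$

### Partial identification with a general instrument

Consider three conditions, each required for all values of its arguments.

- **(F1)** $F_{1|z}-G_z$ is nondecreasing with values in $[0,1-p_z]$, and $F_{0|z}-H_z$ is nondecreasing with values in $[0,p_z]$.
- **(F2)** $|F_{x|z}(y)-F_{x|z'}(y)|\le c$.
- **(F3)** $\min\{F_{1|z}(y_1),F_{0|z}(y_0)\}-t/2\ \le\ R_z(y_1,y_0)\ \le\ \max\{F_{1|z}(y_1),F_{0|z}(y_0)\}+t/2$.

**Lemma 1.** Suppose A1 holds. Let $\{F_{x|z}\}$ be cdfs of laws on $[0,1]$.

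(a) They belong to a structure in the threshold model if and only if (F1)–(F3) hold on $\mathbb R$. The same is true if (2) replaces the bound on crossing probabilities.

(b) Suppose $Y$ has no atoms and (F1) holds. Then
$$
m_z(u)=R_z(Q_{1|z}(u),Q_{0|z}(u))-u
$$
is Lipschitz and tends to zero at $u=0$ and $u=1$. Among structures with these cdfs, and given $Z=z$, the following minima are attained.

| Measure of rank mobility | Minimum |
|---|---|
| Largest crossing probability | $2\sup_u\lvert m_z(u)\rvert$ |
| Share of units with $U_1\ne U_0$ | $\int_0^1\lvert m_z'(u)\rvert\,du$ |
| MP's parameter $t$ | $\operatorname{ess\,sup}_u\lvert m_z'(u)\rvert$ |

Each relaxation of rank invariance thus bounds one norm of the error in the Chernozhukov–Hansen equations.

We now construct the worst case, working with functions on $[0,1]$. Start from the no-assumptions bounds $F^0_{1|z}=G_z+1-p_z$ and $F^0_{0|z}=H_z$. Let $F^{k+1}_{1|z}(y)$ be the infimum of $F^k_{1|z}(y)$ and the numbers

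- $F^k_{1|z'}(y')+c-G_z(y')+G_z(y)$, for all $z'$ and $y'\ge y$;
- $R_z(y,y_0)+t/2$, for all $y_0$ with $F^k_{0|z}(y_0)>R_z(y,y_0)+t/2$.

Let $F^{k+1}_{0|z}(y)$ be the supremum of $F^k_{0|z}(y)$ and the numbers

- $F^k_{0|z'}(y')-c-H_z(y')+H_z(y)$, for all $z'$ and $y'\le y$;
- $R_z(y_1,y)-t/2$, for all $y_1$ with $F^k_{1|z}(y_1)<R_z(y_1,y)-t/2$.

The sequences are monotone in $k$, so they have limits $F^\infty_{x|z}$, possibly infinite. To *regularize* a nondecreasing function on $[0,1]$, extend it by $0$ on the left and $1$ on the right, and take right limits.

**Theorem 1 (A single worst case).** Suppose A1 holds. The threshold model is not refuted if and only if
$$
F^\infty_{1|z}\ge G_z\quad\text{and}\quad F^\infty_{0|z}\le H_z+p_z\qquad\text{for all }z.\tag{3}
$$
In that case let $\overline F_{1|z}$ and $\underline F_{0|z}$ be the regularized limits. They belong to one structure in the model, and every structure in the model satisfies
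$$
F_{1|z}\le\overline F_{1|z},\qquad F_{0|z}\ge\underline F_{0|z}\qquad\text{for all }z .
$$
This structure therefore attains the sharp lower bounds on ATE and on $\mathrm{QTE}(\tau)$ for every $\tau\in(0,1)$.

Sharp upper bounds follow by applying the theorem to $1-Y$. The same remark applies to the results below.

The worst case also serves for MP's main parameter, the proportion who benefit, if the copula is restricted within treatment groups.

**Corollary 1.** Suppose A1 and (3) hold. Consider the model which imposes (F2) and (2), and requires the copula of $(U_1,U_0)$ given each value of $(X,Z)$ to lie in a given nonempty class. For every $r$, the infimum of $\mathbb P(Y_1-Y_0>r)$ over this model is unchanged by fixing the marginals at $\overline F_{1|z}$ and $\underline F_{0|z}$.

For MP's class of copulas, the remaining problem in each cell has known marginals. They solve it by averaging the comonotone value and the Makarov bound.

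### Closed form bounds with a binary instrument

**Assumption A2.** $Y$ has no atoms, $Z\in\{0,1\}$, and $K_1=G_1-G_0$ and $K_0=H_0-H_1$ are nondecreasing.

A2 concerns observables only. The monotonicity of $K_1$ and $K_0$ is the testable implication of the LATE model (Imbens and Angrist 1994; Kitagawa 2015), in which they are the sub-distributions of the compliers' outcomes. Both have mass $\kappa=p_1-p_0$, the first stage.

For $\delta_0,\delta_1\ge0$ and arguments in $[0,1]$, define
$$
g(y)=\max\{G_0(y)-\delta_0,0\},\qquad h(y)=\min\{H_1(y)+\delta_1,1-p_1\},
$$
$$
\Delta(y_1,y_0)=[H_0(y_0)-h(y_0)]-[G_1(y_1)-g(y_1)]-c,
$$
$$
S(y)=\max\{y_0:\Delta(y,y_0)\le0\},\qquad T(y)=\min\{y_1:\Delta(y_1,y)\le0\}.
$$

**Theorem 2 (Closed form).** Suppose A1 and A2 hold, and set $\delta_0=\delta_1=t/2$. For every $c,t\ge0$ the threshold model is not refuted. Its worst case is, for $y\in[0,1]$,
$$
\begin{aligned}
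\overline F_{1|1}(y)&=G_1(y)+h(S(y)), &\overline F_{1|0}(y)&=\min\{\overline F_{1|1}(y)+c,\ G_0(y)+1-p_0\},\\
\underline F_{0|0}(y-)&=H_0(y)+g(T(y)), &\underline F_{0|1}(y-)&=\max\{\underline F_{0|0}(y-)-c,\ H_1(y)\}.
\end{aligned}\tag{4}
$$
These cdfs also belong to a structure in the share model. Hence the two models have the same sharp bounds on ATE and on every QTE.

Where the truncations in $g$ and $h$ do not bind, $\Delta=0$ reads
$$
K_1(y_1)=K_0(y_0)-(c+t).
$$
At $(0,0)$ this is the known map which matches complier quantiles (Vuong and Xu 2017; Wüthrich 2020). The worst case lowers the complier rank by $(c+t)/\kappa$ before matching.

### Breakdown frontiers

Let $\underline{\mathrm{ATE}}(P;c,t)$ be the lower bound of theorem 1, set to $+\infty$ if the model is refuted. The robust region for $\mathrm{ATE}\ge\mu$ is
$$
\mathrm{RR}(\mu)=\{(c,t)\in[0,\infty)^2:\underline{\mathrm{ATE}}(P;c,t)\ge\mu\}.
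$$
Its upper boundary is the breakdown frontier. Refuted points belong to it vacuously, and (3) identifies them. Under A2, $\mathrm{RR}(\mu)$ is also the robust region of the share model.

**Corollary 2.** Suppose A1 and A2 hold. In both models:

(a) for $y\in[0,1]$, every structure satisfies $\mathbb P(Y_1>y)>\mathbb P(Y_0\ge y)$ if and only if (1) holds;

(b) if $t\ge2\kappa$, the sharp bounds on ATE and on every QTE equal those obtained with the same $c$ and no restriction on ranks.

### Two variations

In an experiment the instrument is independent of all latent variables jointly. We call the following the *randomized model*. It is the share model with $c=0$, together with $X=X_Z$, $X_1\ge X_0$, and $(U_1,U_0,X_1,X_0)$ independent of $Z$.

**Proposition 1.** Suppose A1 and A2 hold, and $G_1$ and $H_0$ are strictly increasing on $[0,1]$. Whenever $\delta_0+\delta_1=t/2$, the cdfs (4) with $c=0$ belong to a structure in the randomized model. For each $\tau\in(0,1)$, the infimum of $\mathrm{QTE}(\tau)$ over that model equals its infimum over these cdfs.

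Taking $\delta_0=\delta_1$ shows that joint randomization can at most double a breakdown point in $t$. Under one-sided noncompliance, $p_0=0$, formula (4) does not involve $\delta_0$. The bounds of theorem 2 at $c=0$ then remain sharp in the randomized model.

Now consider MP's own relaxations, applied to a binary instrument. The *MP model* requires $|\mathbb P(Z=1\mid Y_x)-\pi_1|\le c$ for each $x$, and $(1-t)$-percent rank invariance given $Z$. With $\Lambda(u)=\min\{u,1-u\}$, put
$$
\varphi_1(\tau)=\tau-\frac{c\Lambda(\tau)}{\pi_1},\quad \varphi_0(\tau)=\tau+\frac{c\Lambda(\tau)}{\pi_0},\quad r_1=\varphi_1-t\Lambda(\varphi_1),\quad r_0=\varphi_0+t\Lambda(\varphi_0).
$$

**Proposition 2.** Suppose the assumptions of proposition 1 hold. Suppose also that $dG_0/dG_1$ and $dH_1/dH_0$ lie in $[\eta,1-\eta]$ for some $\eta>0$, and that
$$
(1+t)(1+c/\min\{\pi_0,\pi_1\})\le1+\eta^2/3 .
$$
Then the equations $R_z(y_1,y_0)=r_z(\tau)$, $z=0,1$, have a unique solution $(y_1(\tau),y_0(\tau))$ in $[0,1]^2$. In the MP model, $y_1(\tau)-y_0(\tau)$ is the sharp lower bound on $\mathrm{QTE}(\tau)$, and its integral is the sharp lower bound on ATE.

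In this range the sensitivity analysis amounts to solving the usual quantile equations at shifted indices.

## 3 Estimation and inference

The bounds are discontinuous in $P$. Take $G_z(y)=p_zy$ and $H_z(y)=(1-p_z)y$, with $p_0=1/2$ and $p_1=1/2+\kappa$. By theorem 2, $\underline{\mathrm{ATE}}(P;0,0)$ is $0$ for every $\kappa>0$ and is $-1/2$ for $\kappa=0$. These laws converge in total variation as $\kappa\to0$, so no estimator of this bound is uniformly consistent. The frontier does not have this problem.

**Assumption A3.** The observations $(Y_i,X_i,Z_i)$, $i=1,\dots,N$, are independent draws from $P$.

Let $\widehat P$ be the empirical law. Theorem 1 allows atoms, so it applies to $\widehat P$ directly. For rational $c$ and $t$, the iterates are step functions on the sample points whose values have a common denominator. After finitely many steps they therefore either stop changing or violate (3).

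Let $N_{\min}$ be the smallest number of observations at any instrument value. For $\alpha\in(0,1)$ define
$$
\varepsilon=\sqrt{\frac{\log(5J/\alpha)}{2N_{\min}}},\qquad
\widehat{\mathrm{RR}}(\mu)=\{(c,t):\underline{\mathrm{ATE}}(\widehat P;c+2\varepsilon,t+2\varepsilon)\ge\mu+4\varepsilon\}.
$$
If $N_{\min}=0$, we take this set to be empty and read (b) and (c) below as vacuous. Let $\theta_{\min}=\mathbb E[XY-(1-X)Y-X]$ be the no-assumptions lower bound on ATE.

**Theorem 3.** Suppose A1 and A3 hold. For every $N$ and $P$, with probability at least $1-\alpha$, the following hold simultaneously for all $\mu$ and all $c,t\ge0$.

(a) $\widehat{\mathrm{RR}}(\mu)\subseteq\mathrm{RR}(\mu)$.

(b) Let $\mu>\theta_{\min}$ and $\rho=\big(4+16/(\mu-\theta_{\min})\big)\varepsilon$. If $(c+\rho,t+\rho)\in\mathrm{RR}(\mu)$, then $(c,t)\in\widehat{\mathrm{RR}}(\mu)$.

(c) If the threshold model is not refuted at $(P,c,t)$, it is not refuted at $(\widehat P,c+2\varepsilon,t+2\varepsilon)$. Let $\widehat F_1,\widehat F_0$ be the unconditional cdfs of the worst case there. Every structure in the model at $(P,c,t)$ has $F_1\le\widehat F_1+2\varepsilon$ and $F_0\ge\widehat F_0-2\varepsilon$.

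Part (a) gives coverage over the whole continuum of relaxations, with no grid or bootstrap. Part (b) says that the confidence set misses only a strip of width $O_p(N^{-1/2})$ along the frontier. The width involves neither the first stage nor any density. Part (c) gives a specification test and simultaneous confidence bounds for quantile effects. We have not optimized the constants.

## 4 Illustration: The role of compliance

Let $Y_0$ be uniform and $Y_1=\sqrt{Y_0}$, with $(X,Z)$ independent of both. Then $G_z(y)=p_zy^2$ and $H_z(y)=(1-p_z)y$. Whenever $p_1>p_0$, the baseline model shows that treatment raises $\mathbb P(Y_x>1/2)$ by 25 percentage points. Corollary 2 gives the robust region for the sign of this effect.

| $(p_0,p_1)$ | Robust region |
|---|---|
| $(0,1)$ | $c<0.25$ |
| $(0.1,0.9)$ | $c+\min\{t/2,0.025\}+\min\{t/2,0.05\}<0.2$ |
| $(0.45,0.55)$ | $c+t<0.025$ |

With perfect compliance the frontier does not depend on $t$, as MP found for average effects. With high compliance the two assumptions trade off until $t=0.1$, after which further rank changes are harmless. With a first stage of ten points, the sign is lost if 2.5% of units change rank.

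## 5 Conclusion

### Summary

With a binary treatment, the relaxed instrumental variable quantile model has a single worst case whenever it is not refuted. Under A2 the worst case is explicit, and it shows that the first stage limits how much rank mobility a conclusion can tolerate while still drawing on the rank assumption. The frontier supports finite sample inference even where the bounds cannot be estimated.

### Remaining cases

Three cases are not settled here. Outside A2, the bounds of theorem 1 are valid for the share model, but we have not shown them to be sharp for it. In the randomized model with two-sided noncompliance, we determine the breakdown point for ATE only within a factor of two. For the MP model we prove sharpness only in the range of proposition 2.

## References

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.

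Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Chernozhukov, V., C. Hansen and M. Jansson (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* 152.

Chesher, A. (2010). Instrumental variable models for discrete outcomes. *Econometrica* 78.

Chesher, A. and K. Smolinski (2012). IV models of ordered choice. *Journal of Econometrics* 166.

Cinelli, C. and C. Hazlett (2025). An omitted variable bias framework for sensitivity analysis of instrumental variables. *Biometrika* 112.

Diegert, P., M. Masten and A. Poirier (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.

Han, S. and H. Xu (2025). On quantile treatment effects, rank similarity, and variation of instrumental variables. arXiv:2510.16681.

Horowitz, J. and C. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

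Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kaido, H. and K. Wüthrich (2021). Decentralization estimators for instrumental variable quantile regression models. *Quantitative Economics* 12.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225.

Kline, P. and A. Santos (2013). Sensitivity to missing data assumptions. *Quantitative Economics* 4.

Manski, C. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Marx, P. (2020). Sharp bounds in the latent index selection model. arXiv:2012.02390.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

Masten, M. and A. Poirier (2020). Inference on breakdown frontiers. *Quantitative Economics* 11. arXiv:1705.04765.

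Masten, M., A. Poirier and M. Ren (2025). A general approach to relaxing unconfoundedness. arXiv:2501.15400.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

Small, D. and P. Rosenbaum (2008). War and wages: The strength of instrumental variables and their sensitivity to unobserved biases. *JASA* 103.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8.

Wüthrich, K. (2020). A comparison of two quantile models with endogeneity. *Journal of Business & Economic Statistics* 38.

## Appendix A: Related literature

The two ends of our range are well understood. Under exact rank assumptions, Vuong and Xu (2017) and Wüthrich (2020) express the solution through complier distributions, and theorem 2 reduces to their formula. Chesher (2010) and Chesher and Smolinski (2012) study discrete outcomes, and (F3) at $t=0$ is a form of Chesher's inequalities. Marx (2020) considers rank similarity in a latent index model. With no rank assumption, the bounds are due to Manski (1990), Balke and Pearl (1997) and Kitagawa (2021).

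The closest relaxation of rank similarity is that of Han and Xu (2025), who replace it by one-directional preservation of stochastic dominance. Their condition is qualitative and does not measure the size of a violation. Diegert, Masten and Poirier (2026) relax exclusion and exogeneity. Picchetti (2026) derives frontiers for the LATE under failures of independence and monotonicity. Neither studies rank invariance. We know of no earlier sharp bounds for this model indexed by the amount of rank mobility.

Several ingredients are borrowed. Measuring a violation by a population share follows Horowitz and Manski (1995) and MP. The Kolmogorov distance in definition 2 follows Kline and Santos (2013). Using copulas within treatment groups, as in corollary 1, follows Masten, Poirier and Ren (2025). The proof of lemma 1 uses McShane's formula for Lipschitz extensions and the maximal coupling. The iteration is the standard construction of an extremal fixed point of a monotone map. Kaido and Wüthrich (2021) use fixed point iterations to compute the baseline estimator.

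Small and Rosenbaum (2008) show that weak instruments are sensitive to small biases. Cinelli and Hazlett (2025) show, in linear models, that robustness against a zero effect is governed by the reduced form. Corollary 2 establishes counterparts of both facts for failures of rank invariance. Chernozhukov, Hansen and Jansson (2009) give finite sample inference under the baseline assumptions.

## Appendix B: Proofs

### Proofs for section 2

**Proof of lemma 1.** Condition (F2) is part of the definition. Everything else concerns one value of $z$ at a time, so we fix $z$ and drop it. Let $\delta=t/2$.

*(a) Necessity.* The functions in (F1) are $\mathbb P(Y_1\le y,X=0)$ and $\mathbb P(Y_0\le y,X=1)$, so (F1) holds.

Crossing at $u$ is the symmetric difference of the events $\{U_1\le u\}$ and $\{U_0\le u\}$. Among the treated it has mass at least $|E_1(u)-E_0(u)|$. The same holds among the untreated, since $\mathbb P(U_x\le u,X=0)=u-E_x(u)$. Hence the crossing probability is at least $2|E_1(u)-E_0(u)|$, and definition 2 implies (2).

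With $u_x=F_x(y_x)$ we have
$$
R(y_1,y_0)=E_1(u_1)+u_0-E_0(u_0).\tag{5}
$$
The right side is nondecreasing in $u_1$ and in $u_0$. It equals $u+E_1(u)-E_0(u)$ when both arguments equal $u$. Comparing with $u=\min_xu_x$ and $u=\max_xu_x$ shows that (2) implies (F3).

*(a) Sufficiency.* Put $e_1=G$ and $e_0=F_0-H$. By (F1), both $e_x$ and $F_x-e_x$ are nondecreasing. Define
$$
L_x(u)=\sup_{y\in\mathbb R}\big[e_x(y)-(F_x(y)-u)_+\big].
$$
This function is nondecreasing and 1-Lipschitz, and the two monotonicity properties give $L_x(F_x(y))=e_x(y)$. By (F3),
$$
\begin{aligned}
L_0(F_1(y_1))&=\sup_{y_0}\big[\min\{F_1(y_1),F_0(y_0)\}-H(y_0)\big]\le e_1(y_1)+\delta,\\
L_1(F_0(y_0))&=\sup_{y_1}\big[G(y_1)+F_0(y_0)-\max\{F_1(y_1),F_0(y_0)\}\big]\le e_0(y_0)+\delta .
\end{aligned}
$$
Set $E_x=\max\{L_x,L_{1-x}-\delta\}$. These functions are nondecreasing and 1-Lipschitz, satisfy $E_x(F_x(y))=e_x(y)$, and differ by at most $\delta$. Taking $y<0$ and $y>1$ gives $E_x(0)=0$ and $E_x(1)=p$.

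Let $X=1$ with probability $p$. Give $U_x$ the sub-distribution $E_x(u)$ on $\{X=1\}$ and $u-E_x(u)$ on $\{X=0\}$. Make $U_1$ and $U_0$ comonotone within each group. Each $U_x$ is then uniform, and $Y_x=Q_x(U_x)$ generates $G$ and $H$. The crossing probability is exactly $2|E_1(u)-E_0(u)|\le t$.

*(b)* A structure with these cdfs exists by (a) with $t=2$, for which (F3) is vacuous. In any such structure, the event $\{U_x\le u\}$ lies between $\{Y_x<Q_x(u)\}$ and $\{Y_x\le Q_x(u)\}$. Since $Y$ has no atoms,
$$
E_1(u)=G(Q_1(u)),\qquad u-E_0(u)=H(Q_0(u)).\tag{6}
$$
Thus $m=E_1-E_0$, which is Lipschitz and vanishes at both ends. The first row of the table follows from the crossing calculations in (a).

Units with $U_1=U_0$ have rank density at most $\min_xE_x'$ among the treated, and at most $\min_x(1-E_x')$ among the untreated. The sum of these is $1-|m'|$. It is attained by placing those densities on the diagonal in each group and coupling the remainders arbitrarily. This gives the second row. MP's condition holds exactly when the density on the diagonal is at least $1-t$ almost everywhere, which gives the third. ∎

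**Lemma 2.** If functions on $[0,1]$ satisfy (F1)–(F3), their regularizations are cdfs of laws on $[0,1]$ which satisfy (F1)–(F3) on $\mathbb R$. The constant $t$ may depend on $z$.

**Proof.** Extension by $0$ and $1$ preserves (F1) and (F2). If $y_1<0$, then $0\le R_z=H_z(y_0)\le F_{0|z}(y_0)$. If $y_1>1$, then $F_{0|z}(y_0)\le p_z+H_z(y_0)=R_z\le1$. So (F3) holds in both cases, and symmetrically for $y_0\notin[0,1]$. All three conditions pass to right limits because $G_z$ and $H_z$ are right-continuous. ∎

**Proof of theorem 1.** Take any structure in the model. We show by induction that $F_{1|z}\le F^k_{1|z}$ and $F_{0|z}\ge F^k_{0|z}$. For $k=0$ this is (F1). Suppose it holds for $k$. For $y'\ge y$, (F1) and (F2) give
$$
F_{1|z}(y)\le F_{1|z}(y')-G_z(y')+G_z(y)\le F^k_{1|z'}(y')+c-G_z(y')+G_z(y).
$$
If $F^k_{0|z}(y_0)>R_z(y,y_0)+t/2$, the same inequality holds for $F_{0|z}(y_0)$. Then (F3) forces $F_{1|z}(y)\le R_z(y,y_0)+t/2$. Hence $F_{1|z}\le F^{k+1}_{1|z}$. The argument for $F_{0|z}$ is symmetric.

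The limits therefore bound the cdfs of every structure, and so do their regularizations. By (F1), condition (3) is necessary.

Conversely, suppose (3) holds. The function $F^{k+1}_{1|z}-G_z$ is the minimum of $F^k_{1|z}-G_z$ and two infima. The terms in these infima do not depend on $y$, and their index sets shrink as $y$ grows. By induction the function is nondecreasing. Likewise $F^k_{0|z}-H_z$ is nondecreasing for every $k$. Together with (3) and the starting values, this gives (F1) for the limits.

Taking $y'=y$ gives $F^{k+1}_{1|z}\le F^k_{1|z'}+c$ and $F^{k+1}_{0|z}\ge F^k_{0|z'}-c$ for all $z,z'$. So the limits satisfy (F2).

If $F^\infty_{0|z}(y_0)>R_z(y_1,y_0)+t/2$, this strict inequality holds at some finite $k$. The next step then gives $F^\infty_{1|z}(y_1)\le R_z(y_1,y_0)+t/2$. This is the left half of (F3). The right half follows in the same way, starting from $F^\infty_{1|z}(y_1)<R_z(y_1,y_0)-t/2$. Lemmas 2 and 1(a) now supply the structure. ∎

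**Proof of corollary 1.** By lemma 1(a), the marginals of any structure in this model obey the bounds of theorem 1. Conditions (F2) and (2), and the observed law, depend only on the cdfs $F_{x|z}$ and the separate laws of $(U_1,X,Z)$ and $(U_0,X,Z)$. We may therefore give the worst case the within-cell copulas of any other structure in the model.

In each $(X,Z)$ cell, the worst case makes $Y_1$ stochastically smaller and $Y_0$ stochastically larger. Applying the cell quantile functions to a common draw from the copula makes $Y_1-Y_0$ pointwise no larger. ∎

**Proof of theorem 2.** Write
$$
v_1=G_1(y_1)+h(y_0),\qquad v_0=g(y_1)+H_0(y_0),\qquad\text{so that}\qquad\Delta=v_0-v_1-c .
$$
We have $H_0-h=\max\{K_0-\delta_1,H_0-1+p_1\}$ and $G_1-g=\min\{K_1+\delta_0,G_1\}$. By A2, $\Delta$ is continuous, nonincreasing in $y_1$ and nondecreasing in $y_0$. Also $\Delta\le K_0(y_0)-K_1(y_1)$, so $\Delta\le0$ when $y_0=0$ or $y_1=1$.

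Hence $S$ and $T$ are well defined and nondecreasing. The map $S$ is right-continuous with $S(1)=1$, and $T$ is left-continuous with $T(0)=0$. Moreover
$$
\Delta(y_1,y_0)\le0\iff y_0\le S(y_1)\iff T(y_0)\le y_1.\tag{7}
$$

*Step 1: (4) bounds every structure in the threshold model.* Fix $(y_1,y_0)$ with $\Delta>0$. We record two implications.

(i) Suppose $F_{1|1}(y_1)>v_1$. By (F1), $h(y_0)<1-p_1$, so $v_1=R_1+t/2$. Then (F3) gives $F_{0|1}(y_0)\le v_1$, and (F2) gives $F_{0|0}(y_0)\le v_1+c<v_0$.

(ii) Suppose $F_{0|0}(y_0)<v_0$. By (F1), $g(y_1)>0$, so $v_0=R_0-t/2$. Then (F3) gives $F_{1|0}(y_1)\ge v_0$, and (F2) gives $F_{1|1}(y_1)\ge v_0-c=v_1+\Delta$.

These implications also apply at $(y_1,y)$ for every $y\ge y_0$, where $\Delta$ is at least as large. So on $[y_0,1]$ the continuous function $y\mapsto F_{1|1}(y_1)-v_1(y_1,y)$ avoids the interval $(0,\Delta(y_1,y_0))$. By (F1) it is nonpositive at $y=1$. It is therefore nonpositive throughout. Using (ii) once more,
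$$
\Delta(y_1,y_0)>0\ \Longrightarrow\ F_{1|1}(y_1)\le v_1\ \text{ and }\ F_{0|0}(y_0)\ge v_0 .
$$
Let $y_0\downarrow S(y_1)$ in the first inequality and $y_1\uparrow T(y_0)$ in the second. This gives
$$
F_{1|1}\le G_1+h\circ S,\qquad F_{0|0}\ge H_0+g\circ T .
$$
If $S(y_1)=1$ or $T(y_0)=0$, the corresponding bound is part of (F1). The other two bounds in (4) follow from (F1) and (F2).

*Step 2: (4) is attainable in the threshold model.* In this step and the next, $\delta_0,\delta_1\ge0$ are arbitrary. Let $f_{1|z}$ and $f_{0|z}$ denote the right sides of (4). The functions
$$
h\circ S,\qquad \min\{h\circ S+K_1+c,\,1-p_0\},\qquad g\circ T,\qquad \max\{g\circ T+K_0-c,\,0\}
$$
are nondecreasing and have the ranges required by (F1). Next,
$$
f_{1|0}-f_{1|1}=\min\{c,\,1-p_0-K_1-h\circ S\},\qquad f_{0|0}-f_{0|1}=\min\{c,\,K_0+g\circ T\}.\tag{8}
$$
Both differences lie in $[0,c]$, which gives (F2).

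We claim that, for $z=0,1$,
$$
\begin{aligned}
\Delta\le0&\ \Longrightarrow\ f_{0|z}(y_0)\le v_z\le f_{1|z}(y_1),\\
\Delta>0&\ \Longrightarrow\ f_{1|z}(y_1)\le v_z\le f_{0|z}(y_0)\ \text{ and }\ f_{1|z}(y_1)<f_{0|z}(y_0).
\end{aligned}\tag{9}
$$
The comparisons of $f_{1|1}$ with $v_1$, and of $f_{0|0}$ with $v_0$, follow from (7). If $\Delta\le0$, then
$$
f_{0|1}(y_0)\le\max\{v_0-c,H_1(y_0)\}\le v_1,\qquad f_{1|0}(y_1)\ge\min\{v_1+c,G_0(y_1)+1-p_0\}\ge v_0 .
$$
If $\Delta>0$, then $f_{0|1}(y_0)\ge v_0-c>v_1$ and $f_{1|0}(y_1)\le v_1+c<v_0$. This proves (9).

So $v_z$ always lies between $f_{1|z}(y_1)$ and $f_{0|z}(y_0)$. Since $|v_z-R_z|\le\delta_z$, (F3) holds with $\delta_z$ in place of $t/2$. By lemmas 2 and 1, the cdfs (4) belong to a structure, and $|m_z|\le\delta_z$. For $\delta_z=t/2$ the structure is in the threshold model, and by step 1 it is the worst case.

*Step 3: (4) is attainable in the share model.* Each difference in (8) is monotone on $[0,1]$ with values in $[0,c]$, and the corresponding difference of cdfs vanishes outside $[0,1]$. Its variation on $\mathbb R$ is at most $2c$. Thus the total variation distances are at most $c$.

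It remains to bound $\int|m_z'|$. Fix $u\in(0,1)$ and let $q_x=Q_{x|z}(u)$. Note that $f_{0|z}(q_0)\le u\le f_{1|z}(q_1)$.

Take $z=1$. We have $m_1(u)\ge-\delta_1$, and (6) gives $u-G_1(q_1)\le1-p_1$. Together these say $u\le v_1(q_1,q_0)$. If $q_1>0$, apply (9) at $(y_1,q_0)$ and let $y_1\uparrow q_1$. Both values of $f$ are at most $u$, so $v_1(q_1,q_0)=u$. If $q_1=0$, then $G_1(q_1)=0$. In either case $u-G_1(q_1)=\min\{u,h(q_0)\}$. Hence
$$
-m_1(u)=\min\{u-H_1(q_0),\ \delta_1,\ 1-p_1-H_1(q_0)\}.
$$

Take $z=0$. We have $m_0(u)\le\delta_0$ and $H_0(q_0)\le u$, so $u\ge v_0(q_1,q_0)$. If $q_0<1$, apply (9) at $(q_1,y_0)$ and let $y_0\downarrow q_0$. Both values of $f$ are at least $u$, so equality holds. If $q_0=1$, then $H_0(q_0)=1-p_0$. In either case $u-H_0(q_0)=\max\{g(q_1),u-1+p_0\}$. Hence
$$
m_0(u)=\min\{G_0(q_1),\ \delta_0,\ 1-p_0-u+G_0(q_1)\}.
$$

By (6), in each display the first term is nondecreasing in $u$, the last is nonincreasing, and all are nonnegative. So $|m_z|$ rises from zero to at most $\delta_z$ and then returns to zero. Therefore
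$$
\int_0^1|m_z'(u)|\,du\le2\delta_z.\tag{10}
$$
For $\delta_z=t/2$, lemma 1(b) gives a structure in the share model. ∎

**Proof of corollary 2.** (a) Since $K_0(y)-K_1(y)=\mathrm{ITT}(y)$, inequality (1) says $\Delta(y,y)>0$. If it holds, (9) and step 1 give
$$
F_{1|z}(y)\le\overline F_{1|z}(y)<\underline F_{0|z}(y-)\le F_{0|z}(y-)
$$
for both $z$ and every structure. If it fails, (9) gives $\overline F_{1|z}(y)\ge\underline F_{0|z}(y-)$ for both $z$, so the worst case violates the conclusion.

(b) Let $\delta_0=\delta_1\ge\kappa$. If $h(y_0)<1-p_1$, then $H_0(y_0)-h(y_0)=K_0(y_0)-\delta_1\le0$, so $\Delta(\cdot,y_0)\le0$. By continuity, $h\circ S\equiv1-p_1$. If $g(y_1)>0$, then $G_1(y_1)-g(y_1)\ge\kappa\ge H_0-h$, so $\Delta(y_1,\cdot)\le0$. By continuity, $g\circ T\equiv0$. Thus (4) is the same for all $t\ge2\kappa$, including values $t\ge1$ that leave ranks unrestricted. Replacing $Y$ by $1-Y$ preserves A2 and $\kappa$, which covers the upper bounds. ∎

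**Proof of proposition 1.** With $c=0$ the cdfs (4) do not depend on $z$. Assign the following sub-distributions to $(Y_1,Y_0)$:

- compliers: $(K_1,K_0)$;
- never-takers: $(\overline F_1-G_1,\ H_1)$;
- always-takers: $(G_0,\ \underline F_0-H_0)$.

Form ranks by breaking ties at random, couple the two ranks maximally within each type, and draw $Z$ independently. This generates $P$.

The differences $\mathbb P(U_1\le u,\text{type})-\mathbb P(U_0\le u,\text{type})$ are, in the order listed, $m_1-m_0$, $-m_1$ and $m_0$. The share of units with $U_1\ne U_0$ is half the sum of the variations of these three functions. By (10) it is at most $2(\delta_0+\delta_1)=t$.

Conversely, take any structure in the randomized model. Upward and downward crossings have equal mass, so $\mathbb P(U_1\le\tau<U_0)\le t/2$. The never-takers' part of this probability is at least $-m_1(\tau)$, and the always-takers' part is at least $m_0(\tau)$. So for some split $\delta_0+\delta_1=t/2$ we have $m_1(\tau)\ge-\delta_1$ and $m_0(\tau)\le\delta_0$.

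Let $q_x=Q_x(\tau)$. As in step 3 above, $v_0(q_1,q_0)\le\tau\le v_1(q_1,q_0)$. Then $\Delta(q_1,q_0)\le0$, and (9) gives
$$
\underline F_0(q_0-)\le\tau\le\overline F_1(q_1).
$$
Thus $q_1$ is at least the $\tau$-quantile of $\overline F_1$. Since $\underline F_0$ is strictly increasing on $[0,1]$, $q_0$ is at most its $\tau$-quantile. ∎

**Proof of proposition 2.** Use the coordinates $\xi=G_1(y_1)$ and $\omega=H_0(y_0)$. Then $G_0$ is a function of $\xi$, and $H_1$ is a function of $\omega$, each with chord slopes in $[\eta,1-\eta]$. Extend both to $\mathbb R$ with slope $1/2$. The map $(\xi,\omega)\mapsto(R_1,R_0)$ is the identity plus a contraction, so it is a bijection of $\mathbb R^2$. Increments between any two points, denoted by $d$, satisfy
$$
d\xi=\frac{dR_1-b\,dR_0}{1-ab},\qquad d\omega=\frac{dR_0-a\,dR_1}{1-ab}\tag{11}
$$
for some $a,b\in[\eta,1-\eta]$.

*Attainment.* Let $\epsilon=\eta^2/3$. The chord slopes of $r_z$ and $\varphi_z$ lie in $[1-\epsilon,1+\epsilon]$. Along the solution of $R_z=r_z(\tau)$, (11) gives
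$$
0<\frac{1-b-2\epsilon}{1-ab}\le\frac{d\xi}{d\tau}\le\frac{1-b+2\epsilon}{1-ab}\le1-\epsilon ,
$$
where the last inequality uses $b(1-a)\ge3\epsilon$. By symmetry, $0<d\omega/d\tau\le1-\epsilon$. The solution runs from $(0,0)$ to $(p_1,1-p_0)$. Hence each $y_x(\cdot)$ is an increasing homeomorphism of $[0,1]$.

Set $F_{x|z}=\varphi_z\circ y_x^{-1}$. Since $\pi_1\varphi_1+\pi_0\varphi_0$ is the identity, $Q_x=y_x$ and $\mathbb P(Z=1\mid Y_x)=\pi_1\pm c$. The increments of $G_z(y_1(\tau))$ and $H_z(y_0(\tau))$ are at most $(1-\epsilon)\,d\tau\le d\varphi_z$, which gives (F1). Finally $m_1=-t\Lambda$ and $m_0=t\Lambda$. By lemma 1(b), these cdfs belong to the MP model.

*Validity.* Take any structure in the MP model. Integrating the bound on $\mathbb P(Z=1\mid Y_x)$ over each tail gives $F_{x|1}\ge\varphi_1(F_x)$ and $F_{x|0}\le\varphi_0(F_x)$. Lemma 1(b) gives $|m_z|\le t\Lambda$. Apply (5) at $y_x=Q_x(\tau)$ for $z=1$, and as $y_x\uparrow Q_x(\tau)$ for $z=0$. Since $u\pm t\Lambda(u)$ and $\varphi_z$ are nondecreasing,
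$$
R_1(Q_1(\tau),Q_0(\tau))\ge r_1(\tau),\qquad R_0(Q_1(\tau),Q_0(\tau))\le r_0(\tau).
$$
By (11), $Q_1(\tau)\ge y_1(\tau)$ and $Q_0(\tau)\le y_0(\tau)$. ∎

### Proofs for section 3

Call two observed laws $P$ and $P'$ *$\varepsilon$-close* if both of the following hold:

- their laws of $Z$ are within total variation distance $\varepsilon$;
- given each $z$, their probabilities of $\{Y\le y,X=x\}$ and of $\{Y>y,X=x\}$ differ by at most $\varepsilon$, for all $x$ and $y$.

**Lemma 3.** Let $P$ and $P'$ satisfy A1 and be $\varepsilon$-close. For every structure in the threshold model at $(P,c,t)$, there is one at $(P',c+2\varepsilon,t+2\varepsilon)$ with $|F'_x-F_x|\le2\varepsilon$ for both $x$. In particular,
$$
\underline{\mathrm{ATE}}(P';c+2\varepsilon,t+2\varepsilon)\le\underline{\mathrm{ATE}}(P;c,t)+4\varepsilon .
$$

**Proof.** Keep the unobserved parts of the distributions, truncated to their new masses:
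$$
F'_{1|z}=G'_z+\min\{F_{1|z}-G_z,\,1-p'_z\},\qquad F'_{0|z}=H'_z+\min\{F_{0|z}-H_z,\,p'_z\}.
$$
These satisfy (F1) for $P'$. We can write
$$
F'_{1|z}(y)=\min\big\{F_{1|z}(y)+G'_z(y)-G_z(y),\ 1-P'(Y>y,X=1\mid z)\big\}.
$$
The same expression with $P$ in place of $P'$ equals $F_{1|z}(y)$. Hence $|F'_{1|z}-F_{1|z}|\le\varepsilon$, and likewise for $x=0$. This gives (F2) with $c+2\varepsilon$.

Let $D_x=F_{x|z}(y_x)-R_z(y_1,y_0)$, and define $D'_x$ in the same way. Condition (F3) says $\min_xD_x\le t/2$ and $\max_xD_x\ge-t/2$. Now
$$
D'_1=\min\{D_1+H_z(y_0)-H'_z(y_0),\ 1-p'_z-H'_z(y_0)\},
$$
and the second entry is nonnegative. So $\min\{D_1-\varepsilon,0\}\le D'_1\le D_1+\varepsilon$, and likewise for $D'_0$. This gives (F3) with $t+2\varepsilon$.

Lemmas 2 and 1(a) supply the structure. Averaging over $z$ adds at most $\varepsilon$ to the distance between the cdfs. Integrating over $y$ gives the bound on ATE. ∎

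**Proof of theorem 3.** Massart (1990) shows that an empirical cdf of $n$ independent draws differs from the true cdf by more than $\varepsilon$ somewhere with probability at most $2e^{-2n\varepsilon^2}$. Condition on $Z_1,\dots,Z_N$, and apply this at each instrument value to $Y+2X$ and to $Y+2(1-X)$. Each event in the definition of closeness is a half-line for one of these two variables. So the second condition of closeness fails with probability at most $4\alpha/5$.

Since $N_{\min}\le N/J$, we have $\varepsilon^2\ge J\log(5J/\alpha)/(2N)$. By Hoeffding's inequality and a union bound over subsets of the support of $Z$, the first condition fails with probability at most $(2\alpha/(5J))^J\le\alpha/5$. Thus, with probability at least $1-\alpha$, either $N_{\min}=0$ and there is nothing to prove, or $P$ and $\widehat P$ are $\varepsilon$-close. We work on the latter event.

Parts (a) and (c) are lemma 3 with $P'=\widehat P$.

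For (b), suppose $(c,t)\notin\widehat{\mathrm{RR}}(\mu)$. Lemma 3 with the two laws interchanged gives a structure at $(P,c+4\varepsilon,t+4\varepsilon)$ whose ATE is less than $\mu+8\varepsilon$. Let $\gamma=\mu-\theta_{\min}$ and $\lambda=8\varepsilon/(\gamma+8\varepsilon)$. Replace each of its cdfs on $[0,1]$ by $(1-\lambda)F_{x|z}+\lambda F^0_{x|z}$.

This preserves (F1). It raises each $F_{1|z}$ and lowers each $F_{0|z}$ by amounts in $[0,\lambda]$. So (F2) and (F3) hold at $(c+4\varepsilon+\lambda,\ t+4\varepsilon+2\lambda)$, and hence at $(c+\rho,t+\rho)$. By lemmas 2 and 1(a), there is a structure at that point with
$$
\mathrm{ATE}<(1-\lambda)(\mu+8\varepsilon)+\lambda(\mu-\gamma)=\mu .
$$
Therefore $(c+\rho,t+\rho)\notin\mathrm{RR}(\mu)$. ∎
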